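# A Small-Gain Proof of Incremental Passivity for Hybrid-Angle Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid-Angle Control (HAC) is a grid-forming law for DC/AC inverters. Miller, Desai, He, Smith and Hug showed that it makes the averaged inverter incrementally passive relative to a reference trajectory whose angle equals the controller's setpoint. Their proof tunes three auxiliary constants until a 6×6 matrix is positive definite. This paper proves the same theorem by adding two scalar inequalities, one for the circuit and one for the angle loop. The argument needs no tuning and no matrix, and it replaces the three original conditions by one explicit inequality. For positive gains, a synchronous reference and zero AC shunt conductance, that inequality is also necessary. An example shows that the assumption on the reference angle cannot simply be dropped.

**Index Terms**—Passivity, Inverter, Grid-Forming, Hybrid-Angle Control, Small Gain

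## I. Introduction

Power grids are increasingly fed through inverters, and the designer of an inverter seldom knows the network to which it will be attached. Passivity is useful in this situation, because it is checked device by device and survives power-preserving interconnection [3], [4]. It is also hard to obtain for grid-connected inverters, especially at low frequencies [5].

Matching control achieves a passivity property in the inverter's own rotating frame [6]. HAC adds a half-angle feedback term to matching control. It was introduced by Tayyebi, Anta and Dörfler [2], who proved almost global stability for one grid-connected inverter under a condition on the gains. Their analysis was extended to hybrid AC/DC grids in [7]. Miller et al. [1, Thm. 3.1] adapted it to an inverter with open ports and obtained a passivity certificate that does not involve the network.

These three HAC analyses follow one pattern. The storage function carries a free weight $\lambda$, and the cross terms are split by Young's inequality with free weights $\epsilon_1,\epsilon_2$. What remains is collected into a matrix whose definiteness is then tested. The proof in [1] is the simplest earlier proof of the passivity theorem known to us. Table I compares the approaches.

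**Table I: Proofs of HAC Certificates**

| Source | Property | Constants to tune | Final step | Condition |
|---|---|---|---|---|
| [2] | Stability, infinite bus | $\lambda,\epsilon_1,\epsilon_2$ | Schur complement | One inequality, after fixing the constants |
| [1] | Passivity | $\lambda,\epsilon_1,\epsilon_2$ | Definiteness of a 6×6 matrix | Three inequalities in the constants |
| This paper | Passivity | None | Sum of two scalar inequalities | One explicit inequality |

This paper treats the circuit and the controller separately. The angle loop has $L_2$ gain at most $|\eta|/\gamma$, the ratio of the two HAC gains, from the DC voltage error to the sine of half the angle error. The switching bridge generates incremental power only in proportion to that sine. Adding the two estimates proves the theorem, under the same assumption on the reference angle as in [1].

The energy balance, the half-angle storage term and the chord-length identity used below come from [2] and [1]. Adding weighted storage functions is the classical small-gain device [4]. The contribution here is the separation into two estimates, which fixes every weight in advance and yields the closed-form condition.

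Section II recalls the model and the theorem of [1]. Section III gives the new proof and two variants. Section IV, which the proof does not use, examines sharpness and a numerical example. Section V concludes.

## II. Preliminaries

### A. Inverter Model and HAC

The states are the DC voltage $v_{\rm dc}\in\mathbb R$, the AC capacitor voltage $v\in\mathbb R^2$, the AC inductor current $i\in\mathbb R^2$ and the modulation angle $\theta\in\mathbb R$. AC quantities are written in the stationary $\alpha\beta$ frame. With modulation $m=\mu[\cos\theta,\ \sin\theta]^\top$, the averaged circuit of [1] is

$$
\begin{aligned}
C_{\rm dc}\dot v_{\rm dc}&=-g\,v_{\rm dc}+\kappa v_{\rm dc}^*+i_{\rm dc}^{\rm ref}-m^\top i,\\
C\dot v&=-Gv+i-i_\ell,\\
L\dot i&=-Ri-v+m\,v_{\rm dc},
\end{aligned}\tag{1}
$$

and the HAC law is

$$
\dot\theta=\omega_0+\eta(v_{\rm dc}-v_{\rm dc}^*)-\gamma\sin\frac{\theta-\theta^*(t)}{2}.\tag{2}
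$$

Here $g=G_{\rm dc}+\kappa$ is the DC conductance plus the proportional gain of the DC source, written $\tilde G_{\rm dc}$ in [1]. The constants $C_{\rm dc},C,L,R,\gamma,v_{\rm dc}^*$ are positive, $G\ge0$, and $\mu\in(0,1]$. The input is $u=(i_{\rm dc}^{\rm ref},-i_\ell)$ and the output is $y=(v_{\rm dc},v)$.

### B. Incremental Passivity

For two trajectories $x,\bar x$ of (1)–(2), the symbol $\delta$ denotes a difference, as in $\delta v=v-\bar v$. The incremental supply is $w=\delta u^\top\delta y$.

**Definition 2.1.** The inverter is *incrementally passive relative to $\bar x$* if there is a storage function $V(x,\bar x)\geq 0$ such that, for every trajectory $x$ and every $T>0$,

$$V(x(T),\bar x(T))-V(x(0),\bar x(0))\le\int_0^T w\,dt .$$

**Definition 2.2.** A *reference trajectory* is a solution $\bar x$ of (1)–(2) with $\bar\theta=\theta^*$.

The proof in [1] assumes $\bar\theta=\theta^*$ and $\bar v_{\rm dc}=v_{\rm dc}^*$, although the definition given there refers to arbitrary pairs of trajectories. The property established is therefore of the kind often called shifted passivity [8]. Proposition 4.2 shows that the version for arbitrary pairs is false, so the assumption must be read as part of the theorem.

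Let $I\ge0$ and $U>0$ be constants such that, at all times,

$$
\mu\|\bar i\|\le I,\qquad \mu|\bar v_{\rm dc}|\le U.\tag{3}
$$

Theorem 3.1 of [1] asserts incremental passivity relative to the reference whenever there are $\lambda,\epsilon_1,\epsilon_2>0$ with

$$
\epsilon_2^2<R,\qquad \epsilon_1^2I^2<g,\qquad
\Big(\frac{\lambda\eta}{2}\Big)^2<\Big(\lambda\gamma-\frac1{\epsilon_1^2}-\frac{U^2}{\epsilon_2^2}\Big)\big(g-\epsilon_1^2I^2\big).\tag{4}
$$

## III. Incremental Passivity of HAC

### A. Large-Signal Passivity

In the following theorem, $k$ is simply $|\eta|/\gamma$ unless $\eta=0$. A larger $k$ is allowed in order to cover that case as well.

**Theorem 3.1.** *Let $\bar x$ be a reference trajectory satisfying (3). Suppose that $k>0$, $k\ge|\eta|/\gamma$ and*

$$
\nu:=g-2kI-\frac{k^2U^2}{R}\ \ge\ 0.\tag{5}
$$

*Then the inverter is incrementally passive relative to $\bar x$. More precisely, there is a smooth $V(\delta x)\ge0$ with $V(0)=0$ such that every trajectory satisfies*

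$$
\dot V\le w-\nu\,\delta v_{\rm dc}^2-G\|\delta v\|^2.\tag{6}
$$

*Under the conditions (4) of [1], such a $k$ exists with $\nu>0$.*

*Proof.* Put $s=\sin(\delta\theta/2)$ and

$$
E=\tfrac12\big(C_{\rm dc}\delta v_{\rm dc}^2+C\|\delta v\|^2+L\|\delta i\|^2\big),\qquad
W=\tfrac4\gamma\big(1-\cos(\delta\theta/2)\big).
$$

*The circuit.* Subtract the two copies of (1), multiply the rows by $\delta v_{\rm dc}$, $\delta v^\top$, $\delta i^\top$, and add. Since $\delta(mv_{\rm dc})=m\,\delta v_{\rm dc}+\bar v_{\rm dc}\,\delta m$ and $\delta(m^\top i)=m^\top\delta i+\delta m^\top\bar i$, the terms in $m$ cancel and

$$
\dot E=w-g\,\delta v_{\rm dc}^2-G\|\delta v\|^2-R\|\delta i\|^2+p,
\qquad p=\delta m^\top(\bar v_{\rm dc}\,\delta i-\delta v_{\rm dc}\,\bar i).\tag{7}
$$

The vector $\delta m$ is a chord of length $2\mu|s|$. With $c=I/k+U^2/R$, the inequality $2ab\le a^2+b^2$ gives

$$
p\le 2I|s||\delta v_{\rm dc}|+2U|s|\|\delta i\|\le kI\,\delta v_{\rm dc}^2+R\|\delta i\|^2+c\,s^2.\tag{8}
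$$

*The angle loop.* Because $\bar\theta=\theta^*$, the law (2) gives $\delta\dot\theta=\eta\,\delta v_{\rm dc}-\gamma s$. Hence

$$
\dot W=2s\,\frac{\eta\,\delta v_{\rm dc}}{\gamma}-2s^2\le k^2\delta v_{\rm dc}^2-s^2.\tag{9}
$$

Take $V=E+cW$. On adding (7)–(9), the terms in $s^2$ and $\|\delta i\|^2$ cancel. The coefficient of $\delta v_{\rm dc}^2$ is $-g+kI+ck^2=-\nu$, which proves (6).

*The conditions of [1].* Assume (4). If $\eta=0$, any small $k$ works, because $g>0$. Otherwise take $k=|\eta|/\gamma$. Call the two factors on the right of the last inequality in (4) $B$ and $A$, in that order. Both are positive, and $A+k^2B\ge2k\sqrt{AB}>k\lambda|\eta|=k^2\lambda\gamma$. The terms in $\lambda$ cancel, leaving

$$
g>\epsilon_1^2I^2+\frac{k^2}{\epsilon_1^2}+\frac{k^2U^2}{\epsilon_2^2}\ge 2kI+\frac{k^2U^2}{R}.\qquad\blacksquare
$$

**Remark 1 (Strictness).** The strict inequality of [1] is retained. Let $\nu>0$ and suppose that $\dot V=w$ at some instant. Then (6) forces $\delta v_{\rm dc}=0$ and $G\,\delta v=0$. Equality must hold in (9), so $s=0$, and then (7) gives $\delta i=0$. Thus $\dot V<w$ unless all four quantities vanish, which for $G>0$ is the same exceptional set as in [1]. For $\nu,G>0$, inequality (6) is also output-strict.

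**Remark 2 (Interpretation).** By (9), the angle error $s$ is at most $k$ times the DC voltage error in the $L_2$ sense, up to initially stored energy. Through the reference current and the reference voltage, this error acts on the DC link as a negative conductance of size at most $2kI+k^2U^2/R$. Condition (5) asks $g$ to cover it.

**Remark 3 (Equivalence).** Let $\eta\ne0$, $I>0$ and $k=|\eta|/\gamma$. Then $\nu>0$ is equivalent to the solvability of (4). For the remaining direction, take $\epsilon_1^2=k/I$, so that $A=g-kI>0$, and take $\lambda=2A/(k^2\gamma)$. Then $(\lambda\eta/2)^2=A^2/k^2$, while $k^2B-A\to\nu$ as $\epsilon_2^2\uparrow R$. So (4) holds for $\epsilon_2^2$ just below $R$.

### B. Small-Signal and Regional Passivity

The controller enters the proof only through (9) and the bound $\|\delta m\|\le2\mu|s|$. Two variants follow by changing $s$ and $W$. The first recovers the small-signal result of [1].

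**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the linearization of (1)–(2) about $\bar x$ is passive.*

*Proof.* Let $\delta$ now denote first-order variations. The two product rules hold with $\bar m$ in place of $m$, so (7) is unchanged. Take $s=\delta\theta/2$ and $W=\delta\theta^2/(2\gamma)$. Then $\|\delta m\|=2\mu|s|$ and $\delta\dot\theta=\eta\,\delta v_{\rm dc}-\gamma s$, so (8) and (9) hold as before. $\blacksquare$

The second variant allows both angles to differ from the setpoint.

**Corollary 3.3.** *Let $0\le\beta<\pi$ and $\gamma_\beta=\gamma\cos(\beta/2)$. Suppose that (5) holds for some $k>0$ with $k\ge|\eta|/\gamma_\beta$. Then (6) holds, with $V=E+c\,\delta\theta^2/(2\gamma_\beta)$, for any two trajectories whose angles stay within $\beta$ of $\theta^*$ and of which the second satisfies (3).*

*Proof.* Take $s=\delta\theta/2$ and $W=\delta\theta^2/(2\gamma_\beta)$. A chord is no longer than its arc, so (8) holds. By the mean value theorem, $\delta\dot\theta=\eta\,\delta v_{\rm dc}-\gamma' s$ for some $\gamma'(t)\ge\gamma_\beta$. Therefore

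$$\dot W\le 2s\,\frac{\eta\,\delta v_{\rm dc}}{\gamma_\beta}-2s^2\le k^2\delta v_{\rm dc}^2-s^2,$$

and the estimates add as before. $\blacksquare$

## IV. Sharpness and Numerical Example

Throughout this section, $\eta>0$, $k=\eta/\gamma$ and $\dot\theta^*=\omega_0$. We identify $\mathbb R^2$ with $\mathbb C$, keep $a^\top b$ for the real inner product, and write $Z=R+\mathrm j\omega_0L$.

Choose a constant offset $\alpha$ and any current $i(t)=i(0)e^{\mathrm j\omega_0t}$. Set

$$
\theta=\theta^*+\alpha,\qquad v_{\rm dc}=v_{\rm dc}^*+\frac{\sin(\alpha/2)}{k},\qquad v=m\,v_{\rm dc}-Zi,\tag{10}
$$

and let the first two rows of (1) define the inputs. This gives a solution of (1)–(2), which we call *synchronous*.

For two synchronous trajectories, both $E$ and $w$ are constant in time. If $w<0$, the integral of the supply tends to $-\infty$, and no storage function that is bounded below can exist. A test of this kind is applied to synchronous generators in [9, Rem. 3].

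**Proposition 4.1.** *Let $G=0$, let $\bar x$ be synchronous with offset $0$, and put $I=\mu\|\bar i\|$ and $U=\mu v_{\rm dc}^*$. The inverter is incrementally passive relative to $\bar x$ if and only if (5) holds.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, let $x$ be synchronous with offset $\alpha$, where $s=\sin(\alpha/2)\ne0$. Then $\delta v_{\rm dc}=s/k$ and $\delta m=2\mu s\,n$, with the unit vector $n=\mathrm je^{\mathrm j(\theta^*+\alpha/2)}$. Choose the current so that $\delta i=Us\,n/R$. Since $\dot E=0$, equation (7) gives

$$
w=\frac{s^2}{k^2}\Big(g+2k\mu\,n^\top\bar i-\frac{k^2U^2}{R}\Big).
$$

As $\alpha$ varies, $n$ takes every direction except the two for which $s=0$. The expression in parentheses can thus be made arbitrarily close to $\nu$. If $\nu<0$, some choice gives $w<0$. $\blacksquare$

**Proposition 4.2.** *Let $G\ge0$, and let $\bar x$ be synchronous with offset $\bar\alpha\in(0,\pi)$. Whatever the positive gains $\eta,\gamma$, the inverter is not incrementally passive relative to $\bar x$.*

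*Proof.* Let $x$ be synchronous with offset $2\pi-\bar\alpha$. By (10), $\delta v_{\rm dc}=0$ and $\bar v_{\rm dc}>0$. Also $\delta m\neq0$, so $z=\bar v_{\rm dc}\,\delta m/Z\ne0$. Choose the current so that $\delta i=z-\varepsilon z/Z$, which gives $\delta v=\varepsilon z$. As $\|\delta v\|$ is constant, the second row of (1) yields

$$
w=-\delta v^\top\delta i_\ell=G\|\delta v\|^2-\delta v^\top\delta i=-\varepsilon\|z\|^2+O(\varepsilon^2).
$$

This is negative for small $\varepsilon>0$. $\blacksquare$

The offset $\bar\alpha$ may be arbitrarily small and $\bar i$ is free. If the strict inequalities (4) hold for a synchronous reference, they therefore also hold for some $\bar x$ in Proposition 4.2. So (4) does not imply incremental passivity for arbitrary pairs of trajectories.

As a numerical example, consider inverter 3 of [1, Table II]. It has $k=10^{-5}\,\mathrm V^{-1}$, $v_{\rm dc}^*=1130$ V and $g>10^4$ S. On the base of 690 V and 128 MVA, its filter resistance is $R\approx6.2\times10^{-6}\,\Omega$. For any $\mu\le1$ and any reference with $\bar v_{\rm dc}=v_{\rm dc}^*$ and $\|\bar i\|\le2\times10^5$ A, we can take $I=2\times10^5$ A and $U=1130$ V. Then

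$$
2kI+\frac{k^2U^2}{R}<4\ \mathrm S+21\ \mathrm S=25\ \mathrm S.
$$

Condition (5) thus holds by a factor of more than 400, with no search over $\lambda,\epsilon_1,\epsilon_2$.

## V. Conclusion

The passivity theorem of [1] follows from one bound on the incremental power of the bridge and one bound on the gain of the angle loop. The resulting condition is $g\ge2kI+k^2U^2/R$, and it applies relative to references whose angle equals the setpoint. For positive gains, synchronous references and $G=0$, it is exact. The exact threshold for $G>0$ is not determined here.
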